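\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathcal Z}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cD{{\mathcal D}}
\def\cJ{{\mathcal J}}
\def\Q{{\mathbf Q}}
\def\sK{{\mathsf K}}
\def\eps{\epsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fully lifted comparisons of bilinear max forms with correlated Gaussian entries: asymptotic exactness under three norm bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

The \emph{fully lifted} (fl) interpolation relates the process $y^TGx$, with i.i.d.\ standard normal $G\in\R^{m\times n}$, to linearly indexed processes through a derivative identity. We extend the identity to every Gaussian covariance and, for max type forms, turn it into a two-sided comparison. Let $N=m+n+1$. We assume that $\E GG^T$ and $\E G^TG$ have norm at most $N$, that the indices lie in the unit balls with $\Cov(Gx),\Cov(G^Ty)\preceq I$, and that the covariance matrix of the entries has norm at most $N/d$. The expected maximum over the index set, divided by $\sqrt N$, is then within $O(d^{-1/1500})$ of a dual built from linearly indexed processes with matrix valued lifting parameters. The same holds for the nested free energy, at every temperature and every exponent $s>0$. No independence, symmetry, convexity, or product structure is needed. For minmax forms ($s<0$) we obtain only the identity.

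\bigskip\noindent{\bf Index Terms: Gaussian processes; comparison principles; lifting; correlated random matrices}.

\section{Introduction}

This paper compares bilinearly indexed Gaussian processes with linearly indexed ones. The classical tools are the principles of Slepian \cite{Slep} and Gordon \cite{Gor}. They are one-sided and are usually not tight on nonconvex sets. For the Sherrington--Kirkpatrick (SK) model, the gap was closed by Guerra's interpolation \cite{Gue} and Talagrand's matching bound \cite{Tal} (see also \cite{Pan}). Stojnic \cite{Sto1} developed a nested interpolation of this kind, called fully lifted, for $y^TGx$ on arbitrary finite sets. His main theorem computes the derivative along the interpolating path when $G$ has i.i.d.\ standard normal entries. That derivative has no sign in general and involves the Gibbs measures of the coupled system, so it does not by itself compare the two endpoints. The companion paper \cite{Sto2} studies stationary choices of the parameters.

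Several such models have since been solved, many through the approach initiated in \cite{Mou}. They include nonconvex multi-species Ising and spherical models \cite{CIM,CMsph,BM}, Hopfield models \cite{Ali,CCM}, and perceptrons \cite{OAI,CMperc}. The closest result to ours is the formula of Boursier, Chen, Ho, Issa, and Mourrat \cite{BCHIM} for nonconvex vector spin glasses. These works treat product or spherical configuration spaces, and either i.i.d.\ matrices or covariances that are functions of finitely many overlaps. Sparse independent couplings are studied in \cite{Hac,EA}. Gordon type theorems exist for independent rows with different laws \cite{Akh} and for matrix variables \cite{Bos,MatCGMT}, but they are two-sided only under convexity. For unstructured correlations, the intrinsic freeness theory \cite{BBvH,BCSvH} and Lehner's formula \cite{Leh} give sharp values of spectral quantities, such as the maximum over two full spheres.

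Here both the correlations and the index set are unstructured. We impose only the norm bounds (A1)--(A3) of Section \ref{sec:form}. They hold with $d=N$, for all subsets of the unit balls, whenever the covariance matrix of the entries has norm at most one. They also hold for suitably scaled sparse matrices on subsets of the cube. Our main result concerns max type forms under these bounds. It says that, once the law of the index is prescribed, the fl derivative is needed only at the linearly indexed end of the path. The value plus the derivative at that end is an upper bound in every dimension. Optimizing this bound gives the free energy up to a negative power of $d$, uniformly in $m$ and $n$ (Theorems \ref{thm:main} and \ref{thm:ground}). The lifting parameters become matrices. In general they must also be allowed to be random and weakly correlated with the index.

The result does not contain all of the work above. Higher degree interactions are covered by \cite{BCHIM} and not by us. On spheres, \cite{BBvH,BCSvH} do not need (A2) and have much better exponents. We prove no exactness for minmax forms.

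We borrow three ideas.
\begin{itemize}
\item Concavity in the covariance at a prescribed law is a theorem of \cite{BCHIM}, which we use as stated there. Pairing a tangent inequality with a first order optimality condition also follows that paper.
\item Applying the Brascamp--Lieb inequality conditionally on the sampled index comes from \cite{BM,BCHIM}, who trace it to an earlier quantitative proof of the Parisi formula.
\item Decomposing a measure by a noisy Gaussian observation comes from \cite{Eld,EM}.
\end{itemize}
In \cite{BM,BCHIM}, a transitive symmetry removes the conditioning on the index, and the covariance is already a function of the overlap. Neither is available here. We replace the first by a stability estimate for low information conditioning (Section \ref{sec:pert}), and the second by a linearization of an unstructured covariance (Section \ref{sec:lin}).

Section \ref{sec:form} gives the derivative identity. Section \ref{sec:law} constructs the dual and shows that it is an upper bound. Section \ref{sec:match} proves the matching bound, and Section \ref{sec:ex} gives examples.

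\section{A bilinear comparison form -- correlated entries}
\label{sec:form}

Let $G\in\R^{m\times n}$ have centered, jointly Gaussian entries. Set $N=m+n+1$ and write an index $(x,y)\in\R^n\times\R^m$ as $z=(x,y,1)\in\R^N$. Let $\Z$ be a nonempty finite set of indices, not necessarily a product. For $c:\Z\to\R$ and $\beta>0$, we study
\begin{equation}\label{eq:xi}
\xi_\beta(\Z,c)=\frac1{\beta\sqrt N}\,\E\log\sum_{z\in\Z}e^{\beta(H(z)+c(z))},\qquad H(z)=y^TGx .
\end{equation}
Ground states and nested sums are reduced to (\ref{eq:xi}) in Section \ref{sec:ground}. On all of $\R^N$, set
\[
W=\begin{bmatrix}0&G^T&0\\ G&0&0\\0&0&0\end{bmatrix},\qquad H(z)=\tfrac12z^TWz,\qquad K(z,z')=\E H(z)H(z'),\qquad \cS(P)=\E WPW .
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Euclidean norm of an array, and $\|\cdot\|_*$ for the nuclear norm. The letter $C$ denotes absolute constants. Our assumptions involve one parameter $d\ge1$.
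\begin{itemize}
\item[(A1)] $\E GG^T\preceq NI$ and $\E G^TG\preceq NI$.
\item[(A2)] Every $z\in\Z$ has $\|x\|\le1$, $\|y\|\le1$, $\Cov(Gx)\preceq I$, and $\Cov(G^Ty)\preceq I$.
\item[(A3)] $\E(\tr M^TG)^2\le \frac Nd\|M\|_F^2$ for every $M\in\R^{m\times n}$.
\end{itemize}
Conditions (A1) and (A3) bound the parameters called $\sigma$ and $v$ in \cite{BBvH}.

We record their consequences. Condition (A2) passes to $\conv\Z$, and $Wz=(G^Ty,Gx,0)$. By Cauchy--Schwarz, for $a,b\in\conv\Z$ and $u\in\R^N$,
\begin{equation}\label{eq:A2}
\|a\|^2\le3,\qquad |K(a,b)|\le1,\qquad \E(u^TWa)^2\le2\|u\|^2,\qquad \|\cS(ab^T)\|\le2 .
\end{equation}
By (A1), $\|\cS(uv^T)\|_*\le\E\|Wu\|\|Wv\|\le N\|u\|\|v\|$. Hence
\begin{equation}\label{eq:A1}
\|\cS(M)\|_*\le N\|M\|_* .
\end{equation}
By (A3), $\E(\tr M^TW)^2\le\frac{2N}d\|M\|_F^2$. Duality gives $\|\E YW\|_F^2\le\frac{2N}d\E Y^2$ for any scalar random variable $Y$. We apply this to $H(a)$ and to the entries of $Wa$ and $W$. For $a\in\conv\Z$ we get
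\begin{equation}\label{eq:A3}
\|\E H(a)W\|_F^2\le\frac{2N}d,\qquad \|\E\, W\otimes Wa\|_F^2\le\frac{4N^2}d,\qquad \|\E\, W\otimes W\|_F^2\le\frac{2N^3}d .
\end{equation}

\subsection{Computing the derivative}

This subsection does not use (A1)--(A3). A \emph{kernel path} $\sK$ is a sequence of matrices $0=\sK_{-1}\preceq\sK_0\preceq\dots\preceq\sK_r$ indexed by $\Z$. Let $\zeta_0,\dots,\zeta_r\in\R^\Z$ be independent centered Gaussian vectors with covariances $\sK_k-\sK_{k-1}$. Fix nonzero reals $s,\mu_1,\dots,\mu_r$, and set $\mu_0=0$, $\mu_{r+1}=1$. For $v,\phi\in\R^\Z$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
F_r(v)=\log\sum_x\Big(\sum_{y:\,z\in\Z}e^{v(z)}\Big)^s,\qquad
F_{k-1}(v)=\frac1{\mu_k}\log\E e^{\mu_kF_k(v+\beta\zeta_k)},\\
\psi(\sK,\phi)=\E F_0(\phi+\beta\zeta_0),
\end{gathered}
\end{equation}
where $x$ runs over the first components of $\Z$. When no argument is shown, $F_k$ is evaluated at $\phi+\beta(\zeta_0+\dots+\zeta_k)$.

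The \emph{Gibbs law} reweights the law of $\zeta$ by $\prod_{k=1}^re^{\mu_k(F_k-F_{k-1})}$ and then draws $z$ from the probability vector $\nabla F_r/s$. Under this law:
\begin{itemize}
\item $\pi_k$ is the conditional law of $z$ given $\zeta_0,\dots,\zeta_k$, and $\gamma_k=\E\,\pi_k\otimes\pi_k$ is a law on pairs $(z,z')$;
\item $\gamma_{01}$ is the law of $(z,z)$;
\item $\gamma_{02}$ is the law of $(z,z')$, where $x'=x$ and $y'$ is an independent copy of $y$ given $(x,\zeta)$.
\end{itemize}
Averages under $\gamma$ are written $\langle\cdot\rangle_\gamma$. Differentiating (\ref{eq:rec}) gives $\nabla F_k=s\pi_k$. With expectations under the Gibbs law, put
\[
\Omega_k=\E\big(\nabla^2F_k+\mu_k\nabla F_k\nabla F_k^T\big)\quad(k\le r),\qquad
\Omega_{r+1}=\E\big(\nabla^2F_r+\nabla F_r\nabla F_r^T\big)=s\gamma_{01}+s(s-1)\gamma_{02}.
\]
Differentiating $e^{\mu_{k+1}F_k}=\E_{\zeta_{k+1}}e^{\mu_{k+1}F_{k+1}}$ twice gives
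\[
\Omega_{k+1}-\Omega_k=s^2(\mu_{k+1}-\mu_k)\gamma_k
\]
for $k<r$. For $k=r$ this holds by definition.

Now let $\sK$ be affine in $t\in[0,1]$, with $D_k=d\sK_k/dt$. Gaussian integration by parts on each level gives
\[
\frac{d\psi}{dt}=\frac{\beta^2}2\sum_{k=0}^r\tr\big((D_k-D_{k-1})\Omega_k\big).
\]
It is justified because all derivatives of the $F_k$ are bounded. The right side is continuous in $t$, so the formula also gives the one-sided derivatives at the endpoints. We have arrived at the following.

\begin{proposition}\label{prop:der}
For every affine family of kernel paths on a finite $\Z$ and all nonzero $s,\mu_1,\dots,\mu_r$,
\begin{equation}\label{eq:der}
\frac{d\psi}{dt}=\frac{s\beta^2}2\Big(\langle D_r\rangle_{\gamma_{01}}+(s-1)\langle D_r\rangle_{\gamma_{02}}-s\sum_{k=0}^r(\mu_{k+1}-\mu_k)\langle D_k\rangle_{\gamma_k}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Sum the preceding formula by parts.
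\end{proof}

This is the computation of \cite{Gue,Sto1}, carried out for general kernels. The levels in \cite{Sto1} run in the opposite order. Theorem 1 there is (\ref{eq:der}), divided by $\beta|s|\sqrt n$, with $\mu_k={\bf m}_{r+1-k}$ and
\[
D_k=\big({\bf p}_{r-k}\|x\|\|x'\|-x^Tx'\big)\big({\bf q}_{r-k}\|y\|\|y'\|-y^Ty'\big).
\]
(The $\gamma_{02}$ term has the factor ${\bf p}_0-1$. It is printed in \cite{Sto1} as $1-{\bf p}_0$, which makes no difference when ${\bf p}_0=1$.)

\section{Full lifting with a prescribed law of the index}
\label{sec:law}

Until Section \ref{sec:ground} we take $s=1$, $R=r+1$, and $\mu_k=k/R$. We write $\av=\frac1R\sum_{k=0}^r$ for the average over levels. For $s=1$, (\ref{eq:rec}) makes sense on any finite set.

\subsection{Bounding by the tangent}

For a probability measure $\nu$ on $\Z$, define
\begin{equation}\label{eq:f}
\hat f_\nu(\sK)=\inf_{\phi\in\R^\Z}\big(\psi(\sK,\phi)-\E_\nu\phi\big),\qquad
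f_\nu(\sK)=\frac2{\beta^2}\hat f_\nu(\sK)-\E_\nu\sK_r(z,z).
\end{equation}
As an infimum of affine functions, $f_\nu$ is concave in $\nu$.

Sending $\phi\to-\infty$ off the support of $\nu$ shows that $\Z$ may be replaced by that support. There, $\psi$ is strictly convex modulo constants, and $\psi\ge\max\phi$ by Jensen's inequality. So the minimizer exists and is unique up to a constant. It is characterized by the fact that $z$ has law $\nu$ under the Gibbs law. From now on, Gibbs laws are always taken at this minimizer. They depend continuously on $(\nu,\sK)$ while the support is fixed, so all quantities below are measurable.

We use the first assertion of \cite[Theorem 1.1]{BCHIM}. For step paths it reads as follows. Let $\nu$ be a probability measure on the unit ball of a Euclidean space, and let $0\preceq q_0\preceq\dots\preceq q_r$ be matrices. Let $(v_\alpha)$ be the Poisson--Dirichlet cascade with parameters $0<\mu_1<\dots<\mu_r<1$. Let $w$ be an independent centered Gaussian field with $\E w(\alpha)w(\alpha')^T=q_{\alpha\wedge\alpha'}$. Then the function
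\[
q\mapsto\sup_{h\ {\rm bounded}}\Big\{\int h\,d\nu-\E\log\sum_\alpha v_\alpha\int e^{\sqrt2\,w(\alpha)^T\sigma-\sigma^Tq_r\sigma+h(\sigma)}d\nu(\sigma)\Big\}
\]
is convex.

Place our $\nu$ on the coordinate vectors of $\R^\Z$ and take $q_k=\beta^2\sK_k/2$. By \cite[Theorem 2.9]{Pan}, the expected logarithm equals $\psi(\sK,\phi)$ with $\phi(z)=h(z)+\log\nu(z)-\beta^2\sK_r(z,z)/2$. The convex function is therefore $\Ent(\nu)-\beta^2f_\nu(\sK)/2$, where $\Ent$ is the Shannon entropy. Thus \emph{$f_\nu$ is concave in $\sK$}.

Freezing $\phi$ at the minimizer for $\sK$ gives an upper bound on $f_\nu$ that is attained at $\sK$. We differentiate this bound by (\ref{eq:der}). The $\gamma_{01}$ term cancels the derivative of the last term in (\ref{eq:f}). By concavity, for every kernel path $\sK'$,
\begin{equation}\label{eq:tan}
f_\nu(\sK')\le f_\nu(\sK)-\av\langle\sK'_k-\sK_k\rangle_{\gamma_k},
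\end{equation}
with $\gamma_k$ computed at $(\nu,\sK)$. In particular, $f_\nu$ is $1$-Lipschitz for the supremum norm of the kernels.

\subsection{Matrix valued lifting parameters}

A \emph{path} $\Q$ is a sequence of $N\times N$ matrices $0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_r$. For $t\ge0$, the \emph{system} $(\nu,t,\Q)$ has the kernels
\begin{equation}\label{eq:ker}
\sK_k(z,z')=tK(z,z')+z^TQ_kz' .
\end{equation}
We write $f_\nu(t,\Q)$ for its value, and associate with it
\[
a_k=\E_{\pi_k}z,\qquad b_k(z)=\E_{\gamma_k}[z'\,|\,z],\qquad P_k=\E\, z\,b_k(z)^T=\E\, a_ka_k^T,\qquad \kappa=\av\langle K\rangle_{\gamma_k}.
\]
We call the $P_k$ its \emph{overlap matrices}. Since $(a_k)$ is a martingale in $\conv\Z$, they form an element of the convex set
\[
{\mathcal P}=\big\{P_0\preceq\dots\preceq P_r:\ P_k\in\conv\{aa^T:a\in\conv\Z\}\big\}.
\]

The value $f_\nu(1,{\bf0})$ does not depend on $r$. Convex duality in (\ref{eq:f}) gives
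\begin{equation}\label{eq:primal}
\xi_\beta(\Z,c)=\frac1{\sqrt N}\sup_\nu\Big(\E_\nu c+\frac\beta2\E_\nu K(z,z)+\frac\beta2f_\nu(1,{\bf0})\Big).
\end{equation}
The fl interpolation is $t\mapsto(t,(1-t)\Q)$. Its tangent at $t=0$, evaluated at $t=1$, is
\begin{equation}\label{eq:T}
\cT_\nu(\Q)=f_\nu(0,\Q)+\av\big\langle z^TQ_kz'-K(z,z')\big\rangle_{\gamma_k},\qquad \gamma_k\mbox{ computed in }(\nu,0,\Q).
\end{equation}
The only random processes in (\ref{eq:T}) are the linear ones $z\mapsto h_k^Tz$ with $h_k\sim{\mathcal N}(0,Q_k-Q_{k-1})$. The matrix $G$ enters only through the deterministic integrand $K$.

A \emph{label} is a random variable $\omega$ defined jointly with $z\sim\nu$. Let $\nu_\omega$ be the conditional law of $z$ given $\omega$. Let $\iota(\omega)=I(z;\omega)/\beta^2$, where $I(\cdot\,;\cdot)$ is mutual information. The fl dual is
\begin{align}
\cD(\nu)&=\inf_{r,\,\Q}\Big(\E\,\cT_{\nu_\Q}(\Q)+2\iota(\Q)+2\sqrt{2\iota(\Q)}\Big),\label{eq:D}\\
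\xi^{\rm fl}_\beta(\Z,c)&=\frac1{\sqrt N}\sup_\nu\Big(\E_\nu c+\frac\beta2\E_\nu K(z,z)+\frac\beta2\cD(\nu)\Big).\label{eq:dual}
\end{align}
The infimum is over $r\ge0$ and path valued labels $\Q$. Thus different parts of $\nu$ may use different lifting parameters, at a price set by the information that the parameters carry about $z$.

\subsection{Handling the conditioning on a label}

Write $\beta\zeta_k(z)=\sigma_k(z)^Tg_k$, where $g=(g_0,\dots,g_r)$ is standard normal before reweighting. We write $\hat f_\nu(\sigma)$ for the corresponding value. By the definition of the Gibbs law, the density of $g$ given $z$ is proportional to
\begin{equation}\label{eq:dens}
\exp\Big(-\tfrac12\|g\|^2+\sum_{k=0}^r\sigma_k(z)^Tg_k-\frac1R\sum_{j=0}^rF_j\Big).
\end{equation}
The gradient of the exponent has conditional mean zero. Since $\nabla_{g_k}F_j=\E_{\pi_j}\sigma_k$ for $j\ge k$, this gives
\begin{equation}\label{eq:mean}
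\E[g_k\,|\,z]=\sigma_k(z)-\frac1R\sum_{j\ge k}\E_{\gamma_j}[\sigma_k(z')\,|\,z].
\end{equation}

Next consider an arbitrary law of $(g,z)$, with expectation $\E'$. Let $\KL_k$ be the mean relative entropy of the law of $g_k$ given $g_{<k}$ with respect to the standard normal law, and assume these are finite. The Gibbs variational principle, applied on each level of (\ref{eq:rec}), gives the first inequality in
\begin{equation}\label{eq:gibbs}
\E'\Big(\phi(z)+\sum_k\sigma_k(z)^Tg_k\Big)+\Ent(z\,|\,g)-\sum_{k=1}^r\frac{\KL_k}{\mu_k}\le\E'F_0\le\psi+\ell\sqrt{2\KL_0}.
\end{equation}
Here $\ell\ge\max_z\|\sigma_0(z)\|$. The second inequality follows from Gaussian concentration, because $F_0$ is $\ell$-Lipschitz in $g_0$. For the Gibbs law both are equalities and $\KL_0=0$.

Attach a label $\omega$ to the Gibbs law of $(\nu,\sigma)$, independently of $g$ given $z$. On average, conditioning on $\omega$ raises $\KL_k$ by $I(g_k;\omega\,|\,g_{<k})$ and lowers $\Ent(z\,|\,g)$ by $I(z;\omega\,|\,g)$. By the chain rule, these amounts add up to $I(g,z;\omega)=I(z;\omega)$.

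Let $\sigma'$ be bounded coefficients that depend on $\omega$, with $\|\sigma_0'(z)\|\le\ell$. Apply (\ref{eq:gibbs}) to the law conditioned on $\omega$, with coefficients $\sigma'$ and the minimizer $\phi$ for $(\nu_\omega,\sigma')$. Average over $\omega$, and use $1/\mu_k\le R$ and Jensen's inequality. The result is
\begin{equation}\label{eq:split}
\E\hat f_{\nu_\omega}(\sigma')\ge\hat f_\nu(\sigma)+\sum_k\E\big(\sigma'_k(z)-\sigma_k(z)\big)^T\E[g_k\,|\,z]-R\,I(z;\omega)-\ell\sqrt{2I(z;\omega)} .
\end{equation}
One half of the comparison follows.

\begin{proposition}\label{prop:upper}
If $\Z$ is finite and (A2) holds, then $f_\nu(1,{\bf0})\le\cD(\nu)$ for every $\nu$ and every $\beta>0$.
\end{proposition}
\begin{proof}
Let $\Q$ be a path valued label. Apply (\ref{eq:split}) to the system $(\nu,1,{\bf0})$ with $R=1$, $\sigma'=\sigma$, $\ell=\beta$, and $\omega=\Q$. This gives
\[
f_\nu(1,{\bf0})\le\E f_{\nu_\Q}(1,{\bf0})+2\iota(\Q)+2\sqrt{2\iota(\Q)}.
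\]
By (\ref{eq:tan}), $f_{\nu_\Q}(1,{\bf0})\le\cT_{\nu_\Q}(\Q)$.
\end{proof}

\section{The matching bound}
\label{sec:match}

Assume (A1)--(A3), and set
\[
\eps=1/\lfloor d^{1/700}\rfloor,\qquad R=\eps^{-4},\qquad \delta=\eps^5 .
\]
Then $d\ge\eps^{-700}$. In Sections \ref{sec:pert}--\ref{sec:lin} we also assume that $\eps$ is below a small absolute constant and that $\beta\ge\eps\sqrt N$. A path is \emph{regular} if $Q_k-Q_{k-1}\succeq\delta I$ for $0\le k\le r$ and $\|Q_r\|\le3$.

\subsection{Handling label dependent perturbations}
\label{sec:pert}

Consider a system $(\nu,t,\Q)$ with $t\in\{0,1\}$ and $\Q$ regular. Fix $\rho\in(0,1]$, put $\eta=\eps^9\rho$, and let $\omega$ be a label with
\begin{equation}\label{eq:budget}
\iota(\omega)\le(\eta\rho)^2=\eps^{18}\rho^4 .
\end{equation}
Let $M_0,\dots,M_r$ be $\omega$-measurable matrices with $\|M_k\|\le2$. They need not be symmetric. Set
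\begin{equation}\label{eq:pertdef}
Q_k'=Q_k+\tfrac\eta2(M_k+M_k^T),\qquad t'\in\{t,(1+\eta)t\}.
\end{equation}
Since $4\eta\le\delta$, $\Q'$ is a path.

Write $K(z,z')=\alpha(z)^T\alpha(z')$, $A_k=(Q_k-Q_{k-1})^{1/2}$, and $\dot M_k=M_k-M_{k-1}$ with $M_{-1}=0$. The system has coefficients $\sigma_k(z)=\beta A_kz$, with the extra block $\beta t\alpha(z)$ on level $0$. In (\ref{eq:split}) we take
\[
\sigma_k'(z)=\beta\big(A_k+\tfrac\eta2A_k^{-1}\dot M_k^T\big)z,\qquad\mbox{with the extra block }\beta\tfrac{t+t'}2\alpha(z)\mbox{ on level }0 .
\]
The kernels of $\sigma'$ agree with those of $(t',\Q')$ up to terms quadratic in $\eta$. Those terms are at most $CR\eta^2/\delta=C\eta\rho$ in supremum norm. We may take $\ell=C\beta$, so by (\ref{eq:budget}) the last two terms of (\ref{eq:split}) are at most $C\beta^2\eta\rho$ in size. By (\ref{eq:mean}), the sum in (\ref{eq:split}) equals
\[
\frac{\beta^2}2\Big(\eta\,\E z^TM_rz-\eta\av\E z^TM_kb_k+(t'-t)\big(\E_\nu K(z,z)-\kappa\big)\Big).
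\]
Its two diagonal terms cancel the change in the last term of (\ref{eq:f}). Therefore
\begin{equation}\label{eq:pert}
\E f_{\nu_\omega}(t',\Q')\ge f_\nu(t,\Q)-(t'-t)\kappa-\eta\av\E z^TM_kb_k-C\eta\rho .
\end{equation}

Now take $t'=t$, and let $P_k^\omega$ be the overlap matrices of $(\nu_\omega,t,\Q)$. By (\ref{eq:tan}) and concavity in $\nu$,
\begin{equation}\label{eq:pertup}
\E f_{\nu_\omega}(t,\Q')\le f_\nu(t,\Q)-\eta\av\E\tr(M_k^TP_k^\omega).
\end{equation}
Compare (\ref{eq:pert}) with (\ref{eq:pertup}), choosing for $M_k$ the partial isometry in the polar decomposition of $P_k^\omega-\E[zb_k^T|\omega]$. This gives
\begin{equation}\label{eq:stab}
\av\E\big\|P_k^\omega-\E[zb_k^T\,|\,\omega]\big\|_*\le C\rho .
\end{equation}
The last coordinate of every index is $1$. So the last rows of these two matrices are $\E[z^T|\omega]$ and $\E[b_k^T|\omega]$, and
\begin{equation}\label{eq:stabmean}
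\av\E\big\|\E[z-b_k\,|\,\omega]\big\|\le C\rho .
\end{equation}
We collect these facts for later use.

\begin{proposition}\label{prop:stab}
Under the assumptions of this section, let $t\in\{0,1\}$, let $\Q$ be regular, and let $\omega$ satisfy (\ref{eq:budget}). Then (\ref{eq:stab}) and (\ref{eq:stabmean}) hold, and (\ref{eq:pert}) holds for every perturbation (\ref{eq:pertdef}).
\end{proposition}
\begin{proof}
This is the computation above.
\end{proof}

\subsection{Handling the second replica}

We keep $t\in\{0,1\}$ and a regular $\Q$, and show that $z'$ may be replaced by $b_k(z)$ in $\kappa$.

Let $\E_j$ denote Gibbs expectation given $g_0,\dots,g_j$. With $a_{r+1}=z$, set
\[
E_j=\E_j(a_{j+1}-a_j)(a_{j+1}-a_j)^T,\qquad \Sigma_j=\Cov_{\pi_j}(z)=\sum_{i\ge j}\E_jE_i .
\]
Martingale increments are orthogonal, so $\sum_j\E\tr E_j\le3$.

Add $\theta^Tz$ to $\phi(z)$, where $\theta\in\R^N$. By H\"older's inequality, each $F_j$ is jointly convex in $(g,\theta)$. At $\theta=0$, differentiating (\ref{eq:rec}) gives
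\[
\nabla_\theta F_j=a_j,\qquad \Theta_j:=\nabla^2_\theta F_j=\sum_{i\ge j}\mu_{i+1}\E_jE_i,\qquad \tfrac1R\Sigma_j\preceq\Theta_j\preceq\Sigma_j .
\]
For $j<r$, the conditional density of $g_{j+1}$ given $g_0,\dots,g_j$ is proportional to $\exp(\mu_{j+1}F_{j+1}-\|g_{j+1}\|^2/2)$. Its Fisher information matrix is
\[
I-\mu_{j+1}\beta^2A_{j+1}(\E_j\Theta_{j+1})A_{j+1},
\]
and this matrix is positive semidefinite. Hence $\E_j\Sigma_{j+1}\preceq\tau_0I$ with $\tau_0=R^2/(\beta^2\delta)$. It follows that
\begin{equation}\label{eq:thermal}
\Theta_j\preceq\Sigma_j\preceq\tau_0I+E_j ,
\end{equation}
which also holds for $j=r$.

Cut the levels into $\eps^{-2}$ blocks of $\eps^{-2}$ consecutive levels. Fix a block ${\mathcal B}$, and let $\bar a$ be the mean of the $a_j$ over it. Write the density (\ref{eq:dens}) as $e^{-\Phi(g)}$, so that $\nabla^2\Phi=I+\frac1R\sum_j\nabla_g^2F_j\succ0$. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that
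\[
{\rm Var}(Y\,|\,z)\le\E\big[\nabla Y^T(\nabla^2\Phi)^{-1}\nabla Y\,|\,z\big]
\]
for smooth square integrable $Y(g)$. Take $Y=\frac1R\sum_{j\in\mathcal B}u^Ta_j=\eps^2u^T\bar a$. Joint convexity gives
\[
\begin{bmatrix}\nabla^2\Phi&\nabla Y\\ \nabla Y^T&\frac1R\sum_{j\in\mathcal B}u^T\Theta_ju\end{bmatrix}\succeq0 .
\]
By the Schur complement, the integrand in the Brascamp--Lieb bound is at most the lower right entry. Since $R=\eps^{-4}$,
\begin{equation}\label{eq:BL}
\Cov(\bar a\,|\,z)\preceq\sum_{j\in\mathcal B}\E[\Theta_j\,|\,z].
\end{equation}

For $k\in\mathcal B$, let $\Gamma_k=\Cov_{\gamma_k}(z'\,|\,z)$. Then
\[
\Gamma_k=\E[\Sigma_k|z]+\Cov(a_k|z)\preceq\E[\Sigma_k|z]+2\Cov(\bar a|z)+2\E[(a_k-\bar a)(a_k-\bar a)^T|z],
\]
and $\E\|a_k-\bar a\|^2\le\sum_{j\in\mathcal B}\E\tr E_j$. By (\ref{eq:thermal}) and (\ref{eq:BL}), there are matrices $E_k'(z)\succeq0$ with
\[
\Gamma_k\preceq\tau_1I+E_k',\qquad \tau_1=3\eps^{-2}\tau_0\le\frac{3\eps^{-17}}N,\qquad \av\E\tr E_k'\le15\eps^2 .
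\]
Let $\Pi$ project onto the eigenspaces of $\Gamma_k$ with eigenvalues above $2\tau_1$. Then $\tr\Pi\Gamma_k\le\frac12\tr\Pi\Gamma_k+\tr E'_k$. Together with $\tr\Gamma_k\le3$, this gives
\[
\tr\Pi\Gamma_k\le2\tr E_k',\qquad \|(I-\Pi)\Gamma_k\|_F^2\le6\tau_1 .
\]

For fixed $z$, the function $K(z,\cdot)$ is quadratic. Hence
\[
\E_{\gamma_k}[K(z,z')\,|\,z]-K(z,b_k)=\tfrac12\E_W\big[H(z)\tr(W\Gamma_k)\big],
\]
where $W$ has its original law. By (A3), the $L^2$ norm of $\tr(W(I-\Pi)\Gamma_k)$ is at most $\sqrt{12N\tau_1/d}\le C\eps$. The remaining part is
\[
\tr(W\Pi\Gamma_k)=\E_{\gamma_k}\big[(z'-b_k)^TW\Pi(z'-b_k)\,|\,z\big].
\]
Both $z'$ and $b_k$ lie in $\conv\Z$. So by (\ref{eq:A2}), its $L^2$ norm is at most $C\E_{\gamma_k}[\|\Pi(z'-b_k)\|\,|\,z]\le C\sqrt{\tr E'_k}$.

\begin{proposition}\label{prop:replica}
Under the assumptions of this section, every system with $t\in\{0,1\}$ and regular $\Q$ satisfies
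\[
\big|\kappa-\av\E K(z,b_k)\big|\le C\eps .
\]
\end{proposition}
\begin{proof}
Apply Cauchy--Schwarz with $\E H(z)^2\le1$ and the two $L^2$ bounds above. Then average over $z$ and $k$.
\end{proof}

\subsection{Handling the unstructured covariance}
\label{sec:lin}

Fix $\nu$. Let $Q_k^0=(k+1)\delta I$, so that $\|Q^0_k\|\le\eps$. Define the convex set
\begin{equation}\label{eq:class}
{\mathcal Q}=\big\{(Q_k^0+\cS(P_k))_{0\le k\le r}:\ (P_k)\in{\mathcal P}\big\}.
\end{equation}
The map $\cS$ preserves the semidefinite order, and $0\preceq\cS(P_k)\preceq2I$ by (\ref{eq:A2}). So $\Q^0$ and all paths in $\mathcal Q$ are regular. From now on, $b_k$ and $\kappa$ belong to the bilinear system $(\nu,1,\Q^0)$.

\medskip\noindent\underline{\textbf{\emph{Determining}} $\Q$}\medskip

For a $\mathcal Q$-valued label $\Q$, set
\[
\cJ(\Q)=\E f_{\nu_\Q}(0,\Q)+\av\E z^TQ_kb_k-\eps^{-143}\iota(\Q).
\]
By the Lipschitz property and concavity in $\nu$,
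\[
\cJ(\Q)\le f_\nu(0,\Q^0)+C-\eps^{-143}\iota(\Q).
\]
A deterministic path has $\cJ\ge f_\nu(0,\Q^0)-C$. We fix a label $\Q$ for which $\cJ(\Q)$ is within $\eps^{11}$ of the supremum. It satisfies
\begin{equation}\label{eq:infoQ}
\iota(\Q)\le C\eps^{143}.
\end{equation}
Let $\tilde b_k$ and $\tilde\kappa$ belong to the linear system $(\nu_\Q,0,\Q)$. Put
\[
w_k=\tfrac12(b_k+\tilde b_k)\in\conv\Z,\qquad \Delta_k=b_k-\tilde b_k,\qquad V(u_1,u_2,u_3)=\tfrac12\E_W(u_1^TWu_2)Wu_3 .
\]
The vectors $w_k$ and $\Delta_k$ are functions of $(z,\Q)$. Since $W$ is symmetric,
\begin{equation}\label{eq:secant}
K(z,b_k)-K(z,\tilde b_k)=\Delta_k^TV(z,z,w_k),\qquad V(u,z,w_k)=V(z,u,w_k)=\tfrac12\cS(w_kz^T)u .
\end{equation}
We will show that $V(z,z,w_k)$ is close to $B_kz+U_k$, where $B_k$ and $U_k$ carry little information about $z$.

Both are built from noisy observations. Suppose $a$ is a function of $(z,\Q)$ with $\|a\|^2\le3$, and $\chi\sim{\mathcal N}(0,\frac LNI)$ is independent of everything else. For each value of $\Q$, observing $a+\chi$ adds at most $3N/(2L)$ to the mutual information with $z$. Indeed, this bounds the relative entropy of ${\mathcal N}(a,\frac LNI)$ with respect to ${\mathcal N}(0,\frac LNI)$. So each observation adds at most $3/(2L\eps^2)$ to $\iota$.

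\medskip\noindent\underline{\textbf{\emph{Determining}} $B_k$}\medskip

Take $L=\eps^{-290}$. For each $k$, observe $w_k+\chi_1$ and $z+\chi_2$ with fresh noises. Let $\omega_1$ consist of $\Q$ and these $2R$ observations. Given $\Q$, they add at most $3\eps^{284}$ to $\iota$. Therefore
\begin{equation}\label{eq:info1}
\iota(\omega_1)\le\iota(\Q)+3\eps^{284}\le\eps^{142}.
\end{equation}
The matrix $\cS((w_k+\chi_1)(z+\chi_2)^T)$ is $\omega_1$-measurable. It differs from $\cS(w_kz^T)$ by
\[
\cS(\chi_1z^T)+\cS(w_k\chi_2^T)+\cS(\chi_1\chi_2^T).
\]
By (\ref{eq:A3}), the mean squared Frobenius norms of these three terms are at most $4LN/d$, $4LN/d$, and $2L^2N/d$. Conditional expectation is the best $L^2$ predictor, so
\begin{equation}\label{eq:pred}
\E\big\|\cS(w_kz^T)-\E[\cS(w_kz^T)\,|\,\omega_1]\big\|_F^2\le CL^2N/d\le CN\eps^{31}.
\end{equation}

Let $\bar P_k$ be the mean of the overlap matrices of the two systems $(\nu_{\omega_1},1,\Q^0)$ and $(\nu_{\omega_1},0,\Q)$. Set $B_k=\cS(\bar P_k)$. Then $B_k$ is symmetric and $\omega_1$-measurable, and $(Q^0_k+B_k)_k\in\mathcal Q$.

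By (\ref{eq:info1}), we may apply (\ref{eq:stab}) with $\rho=\eps^{31}$. We apply it to $(\nu,1,\Q^0)$ and, conditionally on $\Q$, to $(\nu_\Q,0,\Q)$. After transposing,
\[
\av\E\big\|\bar P_k-\E[w_kz^T\,|\,\omega_1]\big\|_*\le C\eps^{31}.
\]
The image of this difference under $\cS$ has operator norm at most $4$, by (\ref{eq:A2}). Its nuclear norm is controlled by (\ref{eq:A1}). Using $\|M\|_F^2\le\|M\|\|M\|_*$ and (\ref{eq:pred}), we find
\begin{equation}\label{eq:B}
\av\E\|\cS(w_kz^T)-B_k\|_F^2\le CN\eps^{31}.
\end{equation}

\medskip\noindent\underline{\textbf{\emph{Determining}} $U_k$}\medskip

Now take $L=\eps^{-29}$. For each $k$, observe $z+\chi_3$, $z+\chi_4$, and $w_k+\chi_5$ with fresh noises. Let $\omega_2$ consist of $\omega_1$ and these $3R$ observations. They add at most $5\eps^{23}$ to $\iota$. Thus $\iota(\omega_2)\le\eps^{22}$, both unconditionally and given $\Q$.

The vector
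\[
\hat U_k=V(z+\chi_3,z+\chi_4,w_k+\chi_5)-\tfrac12B_k(2z+\chi_3+\chi_4)
\]
is $\omega_2$-measurable. Expanding and using (\ref{eq:secant}),
\begin{align*}
\hat U_k-\big(V(z,z,w_k)-B_kz\big)={}&\tfrac12\big(\cS(w_kz^T)-B_k\big)(\chi_3+\chi_4)+V(z,z,\chi_5)+V(\chi_3,\chi_4,w_k)\\
&+V(\chi_3,z,\chi_5)+V(z,\chi_4,\chi_5)+V(\chi_3,\chi_4,\chi_5).
\end{align*}
By (\ref{eq:B}), the mean square of the first term, averaged over $k$, is at most $CL\eps^{31}=C\eps^2$. Each $V$ term with $j$ noises has mean square at most $CL^j/d\le C\eps^2$, by the $j$-th bound in (\ref{eq:A3}). Set $U_k=\E[V(z,z,w_k)-B_kz\,|\,\omega_2]$. It predicts at least as well as $\hat U_k$, and it is bounded by (\ref{eq:A2}) and (\ref{eq:secant}). Hence
\begin{equation}\label{eq:U}
\av\E\|V(z,z,w_k)-B_kz-U_k\|^2\le C\eps^2,\qquad \|U_k\|\le C .
\end{equation}

Apply (\ref{eq:stabmean}) with $\rho=\eps$ and the label $\omega_2$ to the same two systems as before. It shows that $\E[b_k|\omega_2]$ and $\E[\tilde b_k|\omega_2]$ are both close to $\E[z|\omega_2]$. Consequently,
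\begin{equation}\label{eq:Ugone}
\av\big|\E\Delta_k^TU_k\big|\le C\av\E\big\|\E[\Delta_k\,|\,\omega_2]\big\|\le C\eps .
\end{equation}

The quartic kernel $K$ can now be traded for the kernels $z^TB_kz'$ of linear processes.

\begin{proposition}\label{prop:lin}
Under the assumptions of this section, and with the choices above,
\[
\big|\kappa-\E\tilde\kappa-\av\E z^TB_k\Delta_k\big|\le C\eps .
\]
\end{proposition}
\begin{proof}
Apply Proposition \ref{prop:replica} to $(\nu,1,\Q^0)$ and to $(\nu_\Q,0,\Q)$. Then use (\ref{eq:secant}), (\ref{eq:U}), (\ref{eq:Ugone}), and $\|\Delta_k\|\le C$.
\end{proof}

\subsection{Putting the estimates together}

In the main theorem, $\dist(\nu',\nu)$ denotes the minimum of $\E\|z'-z\|$ over couplings of $\nu'$ and $\nu$.

\begin{theorem}\label{thm:main}
Let a centered Gaussian matrix $G$ and a finite set $\Z$ satisfy (A1)--(A3) with $d\ge1$. Let $\beta>0$ and $\lambda=\beta/\sqrt N$. There is an absolute constant $C$ for which the following hold.
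\begin{itemize}
\item[(i)] For every probability measure $\nu$ on $\Z$,
\[
0\le\cD(\nu)-f_\nu(1,{\bf0})\le C(1+\lambda^{-1})\,d^{-1/700}.
\]
This remains true if the infimum in (\ref{eq:D}) is restricted to $r+1=\lfloor d^{1/700}\rfloor^4$ and to labels with values in the class (\ref{eq:class}).
\item[(ii)] For every $c:\Z\to\R$,
\[
0\le\xi^{\rm fl}_\beta(\Z,c)-\xi_\beta(\Z,c)\le C(1+\lambda)\,d^{-1/700}.
\]
\item[(iii)] Suppose in addition that $\dist(\nu',\nu)\le L_0\,(\KL(\nu'\|\nu)/N)^{1/4}$ for all $\nu'$. Then deterministic paths suffice:
\[
0\le\inf_{\Q\in\mathcal Q}\cT_\nu(\Q)-f_\nu(1,{\bf0})\le C(1+\lambda^{-1})(1+L_0\sqrt\lambda)\,d^{-1/700}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The left inequalities follow from Proposition \ref{prop:upper}. Part (ii) follows from (i), (\ref{eq:primal}), and (\ref{eq:dual}).

By the Lipschitz property, every deterministic $\Q\in\mathcal Q$ has $\cT_\nu(\Q)-f_\nu(1,{\bf0})\le C$. This proves (i) and (iii) when $d$ is bounded or $\lambda<\eps$. We may therefore work under the assumptions of Sections \ref{sec:pert}--\ref{sec:lin}.

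\emph{Part (i).} Let $\Q$ be the label chosen in Section \ref{sec:lin}. We use (\ref{eq:pert}) twice, with $\rho=\eps$ and $\eta=\eps^{10}$.

The first use is on the linear side. Put $M_k=Q_k^0+B_k-Q_k$ and $Q'_k=Q_k+\eta M_k$. Then $\|M_k\|\le2$, and $\Q'$ is a $\mathcal Q$-valued function of $\omega_1$. By concavity in $\nu$, data processing, and (\ref{eq:info1}),
\[
\E f_{\nu_{\Q'}}(0,\Q')\ge\E f_{\nu_{\omega_1}}(0,\Q'),\qquad \iota(\Q')\le\iota(\Q)+3\eps^{284}.
\]
Conditionally on $\Q$, apply (\ref{eq:pert}) to $(\nu_\Q,0,\Q)$ with the label $\omega_1$. This gives
\[
\cJ(\Q')\ge\cJ(\Q)+\eta\av\E z^TM_k\Delta_k-C\eta\eps .
\]
But $\cJ(\Q')\le\cJ(\Q)+\eta\eps$ by the choice of $\Q$. Since $\|Q_k^0\|\le\eps$, we get $\av\E z^T(B_k-Q_k)\Delta_k\le C\eps$. Proposition \ref{prop:lin} then yields
\begin{equation}\label{eq:first}
\kappa-\E\tilde\kappa\le\av\E z^TQ_k\Delta_k+C\eps .
\end{equation}

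The second use is on the bilinear side. The point $(1,\Q^0)$ lies on the segment from $(0,\Q)$ to $(1+\eta,\Q^0+\eta(\Q^0-\Q))$. By concavity in the kernels,
\[
\eta f_{\nu_\Q}(0,\Q)\le(1+\eta)f_{\nu_\Q}(1,\Q^0)-f_{\nu_\Q}\big(1+\eta,\Q^0+\eta(\Q^0-\Q)\big).
\]
Take expectations, and bound the first term on the right by concavity in $\nu$. Bound the second by (\ref{eq:pert}) for $(\nu,1,\Q^0)$, with the label $\Q$, $M_k=Q_k^0-Q_k$, and $t'=1+\eta$. This is allowed by (\ref{eq:infoQ}). After dividing by $\eta$,
\begin{equation}\label{eq:second}
\E f_{\nu_\Q}(0,\Q)\le f_\nu(1,\Q^0)+\kappa-\av\E z^TQ_kb_k+C\eps .
\end{equation}

Combining (\ref{eq:T}), (\ref{eq:second}), and (\ref{eq:first}),
\begin{align*}
\E\,\cT_{\nu_\Q}(\Q)&=\E f_{\nu_\Q}(0,\Q)+\av\E z^TQ_k\tilde b_k-\E\tilde\kappa\\
&\le f_\nu(1,\Q^0)+\kappa-\E\tilde\kappa-\av\E z^TQ_k\Delta_k+C\eps\\
&\le f_\nu(1,\Q^0)+C\eps\le f_\nu(1,{\bf0})+C\eps .
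\end{align*}
By (\ref{eq:infoQ}), the information terms in (\ref{eq:D}) are at most $C\eps$. This proves (i).

\emph{Part (iii).} Put $f^\circ_\nu=f_\nu-2\Ent(\nu)/\beta^2$. Let $\pi$ be a coupling of $\nu'$ and $\nu$. On $\Z^2$, consider the two kernel paths obtained by applying (\ref{eq:ker}) to the first or to the second components.

For the first path, the minimizer in (\ref{eq:f}) is $\phi'(z^1)+\log\pi(z^2|z^1)$, where $\phi'$ is the minimizer for $\nu'$. Indeed, this choice gives the index the law $\pi$. So $f^\circ_\pi$ equals $f^\circ_{\nu'}(t,\Q)$ on the first path, and likewise $f^\circ_\nu(t,\Q)$ on the second.

For $t\le1$ and $\|Q_r\|\le4$, the kernels (\ref{eq:ker}) are $C$-Lipschitz in each argument on $\Z$, by (\ref{eq:A2}). Both marginals of $\gamma_k$ equal $\pi$, so (\ref{eq:tan}) gives
\[
f^\circ_{\nu'}(t,\Q)\le f^\circ_\nu(t,\Q)+C\dist(\nu',\nu).
\]
Now let $\iota(\omega)\le3\eps^{284}$. We have $\E\Ent(\nu_\omega)\le\Ent(\nu)$ and $\E\KL(\nu_\omega\|\nu)=I(z;\omega)$. Hence, for every perturbation $\Q'$ as in (\ref{eq:pertdef}),
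\[
\E f_{\nu_\omega}(t,\Q')\le\E f_\nu(t,\Q')+CL_0\sqrt\lambda\,\eps^{71}.
\]
Bound the right side by (\ref{eq:tan}) at $(\nu,t,\Q)$, and use the result in place of (\ref{eq:pertup}). For $\rho=\eps^{31}$ we have $\eta\rho=\eps^{71}$. So (\ref{eq:stab}) holds with the deterministic $P_k$ in place of $P_k^\omega$, and with the bound $C(1+L_0\sqrt\lambda)\eps^{31}$.

Repeat Section \ref{sec:lin} with two changes. Choose $\Q$ to nearly maximize $\cJ$ among deterministic paths, so that $\iota(\omega_1)\le3\eps^{284}$. Define $\bar P_k$ from the unconditioned systems $(\nu,1,\Q^0)$ and $(\nu,0,\Q)$. Then (\ref{eq:B}), (\ref{eq:U}), and Proposition \ref{prop:lin} hold with an extra factor $1+L_0\sqrt\lambda$ in their error terms. The $B_k$ are now deterministic, and so is the competitor $\Q'$ used for (\ref{eq:first}). The proof of (i) therefore applies and gives (iii).
\end{proof}

The extra hypothesis in (iii) holds for every product law whose coordinates range over intervals of length at most $L_0/\sqrt N$. Indeed, Marton's inequality \cite{Mar} gives a coupling of $\nu'$ and $\nu$ in which at most $\sqrt{N\KL(\nu'\|\nu)/2}$ coordinates differ on average.

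\subsection{Ground states and all exponents $s>0$}
\label{sec:ground}

Now let $\Z$ be any nonempty set satisfying (A2), possibly infinite, and let $c$ be bounded. Set
\[
\xi_\infty(\Z,c)=\frac1{\sqrt N}\E\sup_{z\in\Z}\big(H(z)+c(z)\big).
\]
Put $\varrho=d^{-1/1400}$ and $\beta_*=\sqrt N/\varrho$. Fix a partition of $\Z$ into at most $(C/\varrho)^N$ cells of diameter at most $\varrho$. Let $\Z_*$ contain one point of each cell, and let $c_*$ assign to that point the supremum of $c$ over the cell. Define
\[
\xi^{\rm fl}_\infty(\Z,c)=\xi^{\rm fl}_{\beta_*}(\Z_*,c_*).
\]

For finite sets $\mathcal X\subset\R^n$ and $\mathcal Y\subset\R^m$, consider also the nested form of \cite{Sto1},
\[
\xi_{\beta,s}({\mathcal X},{\mathcal Y})=\frac1{\beta s\sqrt N}\E\log\sum_{x\in\mathcal X}\Big(\sum_{y\in\mathcal Y}e^{\beta y^TGx}\Big)^s,\qquad s>0 .
\]
For $y\in\conv\mathcal Y$, let $e(y)$ be the largest entropy of a law on $\mathcal Y$ with mean $y$. Let $({\mathfrak g}_x)_{x\in\mathcal X}$ be independent standard Gumbel variables, centered and independent of $G$. Set
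\[
c_{\mathfrak g}(x,y)=\frac{e(y)}\beta+\frac{{\mathfrak g}_x}{\beta s}.
\]

\begin{theorem}\label{thm:ground}
Let a centered Gaussian matrix $G$ satisfy (A1) and (A3) with $d\ge1$. If $\Z$ satisfies (A2) and $c$ is bounded, then
\[
\big|\xi_\infty(\Z,c)-\xi_\infty^{\rm fl}(\Z,c)\big|\le Cd^{-1/1500}.
\]
If $\mathcal X$ and $\mathcal Y$ are finite and $\mathcal X\times\mathcal Y$ satisfies (A2), then for all $\beta>0$ and $s>0$,
\[
\big|\xi_{\beta,s}({\mathcal X},{\mathcal Y})-\E_{\mathfrak g}\,\xi_\infty^{\rm fl}({\mathcal X}\times\conv{\mathcal Y},c_{\mathfrak g})\big|\le Cd^{-1/1500}.
\]
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
We have $H(z)-H(z')=\frac12(z-z')^TW(z+z')$. By (\ref{eq:A2}), its $L^2$ norm is at most $\sqrt2\|z-z'\|$ on $\Z$. Dudley's entropy bound gives
\[
\E\sup_{z,z'\in\Z,\ \|z-z'\|\le\varrho}|H(z)-H(z')|\le C\int_0^\varrho\sqrt{N\log(C/u)}\,du\le C\sqrt N\varrho\log(C/\varrho).
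\]
So replacing $(\Z,c)$ by $(\Z_*,c_*)$ changes $\xi_\infty$ by at most $C\varrho\log(C/\varrho)$. Replacing $\xi_\infty$ by $\xi_{\beta_*}$ costs at most $\log|\Z_*|/(\beta_*\sqrt N)\le\varrho\log(C/\varrho)$. Theorem \ref{thm:main}(ii) adds $Cd^{-1/700}/\varrho=C\varrho$. This proves the first bound.

For the second, use the Gibbs variational principle and the Gumbel max identity (see, e.g., \cite{HJ}):
\[
\log\sum_{y\in\mathcal Y}e^{y^Tu}=\max_{y\in\conv\mathcal Y}\big(y^Tu+e(y)\big),\qquad \log\sum_xe^{v_x}=\E\max_x(v_x+{\mathfrak g}_x).
\]
They give $\xi_{\beta,s}=\E_{\mathfrak g}\,\xi_\infty({\mathcal X}\times\conv{\mathcal Y},c_{\mathfrak g})$. Condition (A2) passes to convex hulls, so the first bound applies for each $\mathfrak g$.
\end{proof}

\section{Some concrete models}
\label{sec:ex}

For i.i.d.\ standard normal $G$, the diagonal blocks of $\cS(P)$ are $(\tr P_{yy})I_n$ and $(\tr P_{xx})I_m$. These two traces play the roles of the scalars ${\bf q}$ and ${\bf p}$ of \cite{Sto1}. The following models lie outside that setting.

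\subsection{Hopfield models with correlated patterns}

Suppose the covariance matrix of the $mn$ entries has norm at most one. Then $\E(u^TGv)^2\le\|u\|^2\|v\|^2$. So (A1)--(A3) hold with $d=N$ for all indices in the unit balls. Theorem \ref{thm:ground} then characterizes $\E\max_{x\in\mathcal X}\|Gx\|/\sqrt N$ up to $CN^{-1/1500}$, for every compact subset $\mathcal X$ of the unit ball. The choice $\mathcal X=\{\pm n^{-1/2}\}^n$ gives the ground state of the positive square root Hopfield model.

This covers stationary Gaussian fields with spectral density at most one, which may be correlated both within and across patterns. It also covers independent patterns with arbitrary, noncommuting covariances $\Xi_i\preceq I$. In that case the diagonal blocks of $\cS(P)$ are $\sum_i(P_{yy})_{ii}\Xi_i$ and ${\rm diag}(\tr\Xi_iP_{xx})$.

\subsection{Little and SK models with sparse correlated couplings}

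Let $m=n$, and let $A$ be a zero-one matrix with at most $d$ ones in each row and column. Let $G'$ be centered Gaussian with covariance of norm at most one, and set $G_{ij}=\sqrt{n/d}\,A_{ij}G'_{ij}$. Then
\[
\E(\tr M^TG)^2\le\frac nd\sum_{i,j}A_{ij}M_{ij}^2 .
\]
This gives (A1)--(A3) whenever the coordinates of $x$ and $y$ are at most $n^{-1/2}$ in absolute value. The error in Theorem \ref{thm:ground} thus vanishes as the degree $d$ grows, uniformly in $n$ and in the geometry of $A$. The product of two cubes gives the positive asymmetric Little model. Its diagonal $\{y=x\}$ gives the SK model.

\subsection{Matrix valued indices}

Let $G'\in\R^{m_0\times n_0}$ be centered Gaussian with covariance of norm at most one, and let $p\le m_0+n_0$. Consider $\sqrt p\,\tr(Y^TG'X)$, where $X$ and $Y$ have $p$ columns and operator norm at most $p^{-1/2}$. This is our form with $G=\sqrt p\,G'\otimes I_p$.

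Condition (A1) is immediate. Condition (A2) follows from $p\|UX^T\|_F^2\le\|U\|_F^2$ and the same bound for $Y$. The covariance of $G$ has norm at most $p^2$, so (A3) holds with $d=(m_0+n_0)/p$. The comparison is therefore asymptotically exact on every set of such pairs, as long as $p=o(m_0+n_0)$.

\section{Conclusion}

We extended the fl derivative identity to every Gaussian covariance. Under (A1)--(A3), we showed that its value at the linearly indexed endpoint determines the free energy and the ground state of max type forms as $d\to\infty$. The lifting parameters are matrices generated by the map $P\mapsto\E WPW$, up to a small multiple of the identity. They may be taken deterministic when the prescribed law satisfies the transport inequality of Theorem \ref{thm:main}(iii).

The exponents were not optimized. For a general covariance the dual remains a high dimensional problem and need not separate in $x$ and $y$. For $s<0$, which includes the perceptrons, Proposition \ref{prop:der} holds but the convexity used in Sections \ref{sec:law} and \ref{sec:match} is lost. We leave exactness for that case open.

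\end{document}
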